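# Approximate Optimal Transport Reduces to Near Neighbor Search with Deletions in Every Metric Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that a metric space has a $c$-approximate near neighbor data structure that stays correct under adaptive deletions. For constants $p,c\ge1$ and $\gamma>0$, we compute a $c(1+\gamma)$-approximate transport plan for the $p$-Wasserstein distance between $n$ points with polynomially bounded integer masses. In expectation, the algorithm uses $n\log^{O(1)}n$ operations on the data structure and $n^{1+o(1)}$ additional time.

In dimension $d\le n$, this gives randomized running times $dn^{1+1/c+o(1)}$ in $\ell_1$ and $dn^{1+1/c^2+o(1)}$ in $\ell_2$. In both norms, for small fixed $\varepsilon$, the same reduction gives a $(1+\varepsilon)$-approximation in time $dn^{2-\Omega(\varepsilon^{1/3}/\log(1/\varepsilon))}$. For $p>1$ we also reduce the approximate bichromatic closest pair problem in $\ell_s$ norms to transport.

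**ACM Classification:** F.2.2

**AMS Classification:** 68W25

**Key words and phrases:** optimal transport, Wasserstein distance, approximate near neighbor, high dimensions

## 1 Introduction

In the *optimal transport* problem we are given a set $A$ of sources and a set $B$ of sinks in a metric space $(X,D)$, with $n$ points in total. Each point carries a positive integer mass, and each side has total mass $U$. A *plan* $\pi$ ships the mass of the sources to the sinks. For a parameter $p\ge1$, its cost is
$$\operatorname{cost}(\pi)=\sum_{a\in A,\;b\in B}\pi(a,b)\,D(a,b)^p .$$
If $\mathrm{OPT}$ is the least possible cost, then $(\mathrm{OPT}/U)^{1/p}$ is the *$p$-Wasserstein distance* between the two mass distributions. Accordingly, a plan is *$c$-approximate* if it costs at most $c^p\,\mathrm{OPT}$. The case $p=1$ is the earth mover's distance, and $p=2$ is the usual choice in statistics and machine learning. With unit masses the problem is minimum-cost bipartite matching.

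Har-Peled, Indyk and Motwani [13] showed that, in any metric, a near-linear number of $c$-approximate near neighbor queries and deletions yields a $c(1+\gamma)$-approximate minimum spanning tree. Their reduction preserves both the approximation factor and the exponent of the running time. Both matter, because in high dimensions one determines the other. A constant factor lost in $c$ costs a polynomial factor in time, and it rules out $(1+\varepsilon)$-approximation altogether.

It is natural to ask whether transport admits such a reduction. Spanning trees can be built greedily, so a slightly long edge does not harm later choices. Transport has no such property. To our knowledge, earlier reductions lose either a constant factor in the approximation or a polynomial factor in the time. We show that neither loss is necessary.

**Our results.** The reduction needs only one primitive: greedily pair up nearby points until no near pair is left. We call the output a *near matching* (Definition 1.1). It takes a linear number of near neighbor queries and deletions. In items 1–3 below, $p\geq 1$, $c$, $\gamma$ and $\varepsilon$ are constants and $U\le n^{O(1)}$. In items 2 and 3, $d\le n$ and the algorithms succeed with probability at least $2/3$.

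1. In every metric space, a $c(1+\gamma)$-approximate plan can be computed from $c$-approximate near matchings on inputs of expected total size $n\log^{O(1)}n$. The expected additional time is $n^{1+o(1)}$ (Theorem 2.9).

2. For $c>1$, such a plan can be computed in time $dn^{1+1/c+o(1)}$ in $\ell_1^d$, and in time $dn^{1+1/c^2+o(1)}$ in $\ell_2^d$ (Corollary 3.2). The first exponent is the one obtained for spanning trees in [13].

3. For small $\varepsilon$, a $(1+\varepsilon)$-approximate plan in $\ell_1^d$ or $\ell_2^d$ can be computed in time $dn^{2-\Omega(\varepsilon^{1/3}/\log(1/\varepsilon))}$ (Corollary 3.4). To our knowledge, such a bound was previously available only for $p=1$ [8].

4. Conversely, for fixed $p>1$, finding a $c(1+\gamma)$-approximate close pair between two sets in $\ell_s^d$ reduces to $c$-approximate transport in $\ell_s^{d+1}$. The number of points grows by a factor polynomial in $cd/\gamma$ (Theorem 4.1).

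The primitive cannot help to get below the factor $c$. Hide a perfect matching whose pairs are at distance $1$, and let all other distances be $c$. Every maximal matching is then a valid answer, so the answers need not reveal anything.

Our overhead is exponential in $p$, so the results do not cover bottleneck matching ($p=\infty$). Also, the points that we delete depend on earlier answers. For this reason we do not claim the smaller exponents of data-dependent hashing [4]. They would follow from a version of that structure that supports adaptive deletions within the same bounds.

**Our techniques.** At each distance scale we cover the points by crude clusters, and we replace each cluster by a *hub* through which mass may travel. This network is sparse but too permissive, since a hub also joins points that are far apart. We correct it by charging *tolls*.

Given a flow through a hub, an auction built from near matchings either realizes almost all of it by short edges or finds a violation of Hall's condition. A violation gives tolls that penalize the current flow but never increase the cost of a truly near pair. We then recompute the flow, with an entropy-like penalty that keeps it from changing abruptly. After polylogarithmically many rounds, one of the flows is both cheap and realizable. The analysis never requires the near neighbor answers to be consistent from one call to the next.

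### 1.1 Related work

**Reductions to proximity search.** Goel, Indyk and Varadarajan [12] reduced several high-dimensional problems to nearest neighbor search, with a constant-factor loss for matching. For bipartite matching, Sharathkumar and Agarwal [17] use about $n^{3/2}$ operations on a weighted nearest neighbor structure. The algorithm of [1] uses about $n^{1+\delta}$ operations, and its approximation factor grows as $\delta$ decreases.

The closest work is that of Beretta, Cohen-Addad, Jayaram and Waingarten [8]. For $p=1$ and the norms $\ell_s$ with $s\in[1,2]$, they turn an $n^{2-\phi}$-time algorithm for $(1+\varepsilon)$-approximate closest pair into an $n^{2-\Omega(\phi)}$-time $(1+O(\varepsilon))$-approximation of the earth mover's distance. They do so by simulating multiplicative weights on the pairs of points. Our variables live on a sparse network instead.

**Spanners.** One can also solve a flow problem on a spanner. Har-Peled, Indyk and Sidiropoulos [14] construct Euclidean spanners with stretch $O(c)$ and about $n^{1+1/c^2}$ edges. Andoni and Zhang [6] use spanners with Steiner vertices to obtain a $(1+\varepsilon)$-approximation of Wasserstein distances in time $n^{2-\Omega(\varepsilon^2)}$. Recently, Andoni, Paez, Singal and Zhang [5] constructed spanners from approximate nearest neighbor search.

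No method that sparsifies all distances can give our first result. A metric with distances $1$ and $2$ encodes an arbitrary graph, so preserving its distances within a factor below $2$ takes $\Omega(n^2)$ bits.

**Tools.** Our clustering adapts the network decomposition of Rozhoň and Ghaffari [15], and our auction is a variant of that of Assadi, Liu and Tarjan [7]. The outer loop is an instance of following the regularized leader; see [16]. Using a crude solution to absorb the residual error of an iterative method is the idea behind Sherman's transshipment algorithm [18]. The sparse flow problems are solved by the almost-linear time algorithms of [11, 9].

### 1.2 Notation

Let $V$ be the disjoint union of $A$ and $B$, and let $w(v)$ be the mass of $v\in V$. Distinct elements of $V$ may have the same location. A plan is a nonnegative function on $A\times B$ with marginals $w$, represented by its nonzero entries. Since the masses are integers, some optimal plan is integral. We write $L=\lceil\log_2n\rceil$. A pair of points is *$r$-near* if its distance is at most $r$.

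Arithmetic on reals, including rounding, powers and roots, takes unit time. So does a distance evaluation, except in $\mathbb R^d$, where it takes time $O(d)$.

**Definition 1.1.** Let $Q,P$ be multisets of points, $c\ge1$ and $r\ge0$. A *$(c,r)$-near matching* is a matching between $Q$ and $P$ such that

(i) every matched pair is $cr$-near, and

(ii) every $r$-near pair in $Q\times P$ has at least one matched member.

We write $\mathrm{NearMatch}(Q,P,r)$ for a call that returns such a matching. The *size* of the call is $|Q|+|P|$.

The factor $c$ is the same in all calls. Subject to (i) and (ii), the answers may be adversarial.

**Fact 1.2** ([9], following [11]). *Consider a directed network with $m$ arcs whose demands, capacities and costs are integers of absolute value at most $W$, where $W\ge2$. If a feasible flow exists, then an integral minimum-cost flow can be found deterministically in time $m^{1+o(1)}\log^2W$.*

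## 2 Reduction from transport to near matching

### 2.1 Outline

Suppose first that, for every $r$, we could cover the $r$-near pairs by clusters of diameter $cr$, with each point in few clusters. We would attach a hub to each cluster and charge $r^p$ for each unit of mass that crosses it. A minimum-cost flow would then give the desired plan, because the mass at a hub could be paired up arbitrarily.

Such covers need not exist. We can, however, achieve diameter $\alpha r$, where $\alpha=O(c^2\log^3n)$. Arbitrary pairing now costs up to $\alpha^p$ times what we charged, so we can afford it for a fraction of about $\gamma/\alpha^p$ of the flow. The rest must use $cr$-near pairs. The task is therefore to find a cheap flow that nearly satisfies Hall's condition at the hubs. The accuracy required is only inverse polylogarithmic, and this is why few rounds of tolls suffice.

### 2.2 Subroutines

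**Answering a batch of queries.**

**Lemma 2.1.** *Given $Q,P\subseteq V$ and $r\ge0$, calls of total size $O(|P|+|Q|L)$ suffice to assign to some points of $Q$ an* answer *in $P$ within distance $cr$, so that every point of $Q$ within distance $r$ of $P$ is answered.*

*Proof.* Initially all points of $P$ are active. In round $j=0,\dots,L$, call NearMatch on the unanswered points of $Q$ and on $2^j$ copies of each active point. Each matched query takes its partner as its answer. A point stays active only if all its copies were matched. Hence each round after the first uses at most $2|Q|$ copies.

Suppose that $q$ is $r$-near to $v\in P$ and is never answered. By (ii), all copies of $v$ are matched in every round. This is impossible in round $L$, which has $2^L\ge|Q|$ copies of $v$ and matches fewer than $|Q|$ queries. □

**Covering the near pairs.**

**Lemma 2.2.** *There is a number $\alpha=O(c^2L^3)$, with $\alpha\geq1$, for which the following holds. For any $r\ge0$, calls of total size $O(nL^5)$ suffice to construct subsets of $V$, called* clusters*, such that*

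- *every $r$-near pair lies in a common cluster,*
- *every cluster has diameter at most $\alpha r$, and*
- *every point lies in at most $L+1$ clusters.*

*Proof.* Let $\rho=(c+1)r$, and give the points distinct $L$-bit names. We describe a procedure on a set $Z\subseteq V$. Each point of $Z$ has a *label*, initially its own name.

In phase $i=1,\dots,L$, group the remaining points of $Z$ by the first $i-1$ bits of their labels. We maintain that points in different groups are more than $\rho$ apart. Split each group into $G_0$ and $G_1$ by the $i$th bit, and repeat the following step.

> Apply Lemma 2.1 to the queries $G_1$, the points $G_0$ and the radius $\rho$. Let $Y$ be the set of answered queries. If $|Y|>|G_0|/(2L)$, then each point of $Y$ takes the label of its answer and moves to $G_0$. Otherwise, discard $Y$ and stop processing this group.

Moves do not change the first $i-1$ bits of a label. When the group stops, no remaining point of $G_1$ is within $\rho$ of $G_0$, so the invariant holds for the next phase. Each step but the last enlarges $G_0$ by a factor of at least $1+1/(2L)$, so a group takes $O(L^2)$ steps.

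A phase discards at most $|Z|/(2L)$ points, so at least half of $Z$ survives all phases. Survivors with different labels are more than $\rho$ apart. Within a group, a step increases the largest distance from a point to the point named by its label by at most $c\rho$. At the end this distance is therefore $O(L^3c\rho)$.

Now apply Lemma 2.1 with all of $V$ as queries, the survivors as points, and radius $r$. Form clusters by grouping the answered queries according to the labels of their answers. These clusters are disjoint and have diameter $O(c^2L^3r)$. If $v$ is a survivor and $D(u,v)\le r$, then the answer to $u$ is within $\rho$ of $v$, so it has the label of $v$. Thus one cluster contains all points within distance $r$ of $v$, including $v$ itself.

Start with $Z=V$, and repeat the procedure on the discarded points. After at most $L+1$ repetitions, every point has been a survivor. □

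**Finding the scale.** The next lemma removes all dependence on the ratio between the largest and smallest distances. Like Section 2 of [13], it combines a random radius with approximate connected components. Let $R=\alpha n$.

**Lemma 2.3.** *With an expected $O(L)$ applications of Lemma 2.2, one can find either an integral plan of cost zero or a number $t>0$ such that*
$$(t/R^2)^p\le\mathrm{OPT}\le U(R^2t)^p .$$

*Proof.* Let $\mathcal K(r)$ be the partition of $V$ obtained by applying Lemma 2.2 and merging overlapping clusters. It separates no $r$-near pair, and its classes have diameter at most $Rr$. In particular, $\mathcal K(r)$ refines $\mathcal K(r')$ whenever $r'\ge Rr$.

Call a partition *balanced* if each class has equal source and sink mass. If $\mathcal K(r)$ is balanced, then shipping within classes shows that $\mathrm{OPT}\le U(Rr)^p$. Otherwise at least one unit of mass must change class, and $\mathrm{OPT}\ge r^p$.

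If $\mathcal K(0)$ is balanced, we obtain a plan of cost zero. Otherwise we maintain an unbalanced *lower* partition, initially $\mathcal K(0)$, and a balanced *upper* partition, initially $\{V\}$. A pair is *undecided* if the lower partition separates it and the upper one does not. Such a pair exists, since a balanced partition cannot refine an unbalanced one. Choose one uniformly at random, which takes $O(nL)$ time using the class sizes of the common refinement. Let $t>0$ be its distance.

- If $\mathcal K(Rt)$ is unbalanced, make it the lower partition.
- Otherwise, if $\mathcal K(t/R^2)$ is balanced, make it the upper partition.
- Otherwise return $t$, which satisfies the required inequalities.

If the old lower partition is $\mathcal K(r)$, then $t>r$, so $\mathcal K(Rt)$ coarsens it. If the old upper partition is $\mathcal K(r')$, then $t\le Rr'$, so $\mathcal K(t/R^2)$ refines it. Thus no new undecided pair appears. The first case decides all pairs at distance at most $t$, and the second decides all pairs at distance at least $t$. With probability at least $1/2$, each of these two sets contains a quarter of the undecided pairs. The expected number of iterations is therefore $O(L)$. □

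**Testing Hall's condition.**

**Lemma 2.4.** *Let $Q,P$ be multisets with at most $N$ elements each, let $r\geq0$, and let $k\ge1$ be an integer. With at most $2k^3$ calls of size at most $2N$, one can find a matching $M$ of $cr$-near pairs in $Q\times P$, and a set $S$ of elements that meets every $r$-near pair in $Q\times P$, such that*
$$|S|\le|M|+2N/k .$$

*Proof.* Each element of $Q$ has a *level*, and each element of $P$ has a *price*. All are initially zero, and $M$ is empty. While more than $N/k$ unmatched elements of $Q$ have level below $k$, choose the most common level $i$ among them. Call NearMatch on the unmatched elements of $Q$ of level $i$ and on all elements of $P$ of price $i$. For each returned pair $(a,b)$, replace the current pair of $b$ in $M$, if any, by $(a,b)$, and raise the price of $b$ to $i+1$. Raise every other participating element of $Q$ to level $i+1$.

The following invariants hold.

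(a) If $(a,b)$ is $r$-near, then $\operatorname{price}(b)\ge\operatorname{level}(a)$.

(b) If $(a,b)\in M$, then $\operatorname{price}(b)=\operatorname{level}(a)+1$.

(c) Unmatched elements of $P$ have price zero.

Only (a) needs an argument. When $a$ leaves level $i$, the call did not match it. By (ii), the call matched all of its $r$-near partners of price $i$, and their prices rose.

Each call increases the sum of all levels and prices by more than $N/k^2$. This sum never exceeds $2kN$, which bounds the number of calls.

At the end, for $j\in\{1,\dots,k\}$, let
$$S_j=\{a\in Q:\operatorname{level}(a)<j\}\cup\{b\in P:\operatorname{price}(b)\ge j\}.$$
By (a), $S_j$ meets every $r$-near pair. By (c) and the stopping rule, it contains at most $N/k$ unmatched elements. By (b), it contains exactly one member of each pair $(a,b)\in M$, unless $a$ has level $j-1$, in which case it contains both. For some $j$ there are at most $N/k$ such pairs, and we take $S=S_j$. □

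### 2.3 The reduction

Let $\gamma\in(0,1]$ and $\xi=\gamma/10$. Apply Lemma 2.3, and stop if it finds a plan of cost zero. Otherwise rescale the distances so that $(t/R^2)^p=U/\xi$. Then
$$U/\xi\le\mathrm{OPT}\le\Phi,\qquad\text{where }\Phi=U^2R^{4p}/\xi. \tag{2.1}$$

**The hub network.** Define integers $g_0=1$ and $g_{i+1}=\lceil(1+\xi)g_i\rceil$, stopping at the first one that is at least $\Phi$. For each $i$, apply Lemma 2.2 with radius $g_i^{1/p}$. Each resulting cluster defines a *hub* $h$, with point set $C_h$, weight $g_h=g_i$ and radius $r_h=g_i^{1/p}$. The set of *arcs* is
$$E=\{(h,v):v\in C_h\},\qquad |E|=O(nL\log\Phi/\xi).$$
An arc $e$ has the weight $g_e$ of its hub.

A *flow* is a vector $x\in\mathbb R_{\ge0}^E$ such that $\sum_hx(h,v)=w(v)$ for every point $v$, and
$$\sum_{a\in C_h\cap A}x(h,a)=\sum_{b\in C_h\cap B}x(h,b)$$
for every hub $h$. We denote this common value by $F_h(x)$. For a flow $x$ and a vector $\theta\in\mathbb R^E$, put
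$$\|x\|=\frac12\sum_eg_ex(e)=\sum_hg_hF_h(x),\qquad \langle\theta,x\rangle=\frac12\sum_eg_e\theta(e)x(e).$$
A *toll* is a vector $\theta\in\{-1,1\}^E$ such that $\theta(h,a)+\theta(h,b)\le0$ whenever a source $a$ and a sink $b$ of $C_h$ are $r_h$-near.

**Lemma 2.5.** *There is a flow $x^*$ such that $\|x^*\|\le(1+2\xi)\mathrm{OPT}$ and $\langle\theta,x^*\rangle\le0$ for every toll $\theta$.*

*Proof.* Take an integral optimal plan. Every pair $(a,b)$ that it uses satisfies $D(a,b)^p\le\Phi$. Let $i$ be the least index with $g_i\ge D(a,b)^p$. Then $g_i\le(1+\xi)D(a,b)^p+1$, and some hub $h$ of weight $g_i$ contains both points. Route the mass of the pair through $h$. By (2.1),
$$\|x^*\|\le(1+\xi)\mathrm{OPT}+U\le(1+2\xi)\mathrm{OPT}.$$
Each pair is $r_h$-near for its hub $h$, so it contributes a nonpositive amount to $\langle\theta,x^*\rangle$. □

**From a flow to a plan and a toll.** Set $\Lambda=\lceil\alpha^p\rceil$ and $k=\lceil3\Lambda/\xi\rceil$.

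**Lemma 2.6.** *Given a flow $x$, calls of total size at most $4k^4|E|$ suffice to compute a plan $\pi$ and a toll $\theta$ for which the number $\eta=\langle\theta,x\rangle+3\|x\|/k$ satisfies*
$$\eta\ge0\qquad\text{and}\qquad\operatorname{cost}(\pi)\le c^p\|x\|+\Lambda\eta .$$

*Proof.* We treat each hub $h$ separately. Write $F=F_h(x)$. If $F=0$, set $\theta=-1$ on the arcs of $h$ and ship nothing.

Otherwise let $N=k|C_h|$ and $u=F/N$. Make $\lfloor x(h,v)/u\rfloor$ copies of each $v\in C_h$, which gives at most $N$ copies on each side. Apply Lemma 2.4 with radius $r_h$ to obtain $M$ and $S$.

Ship mass $u$ along each pair of $M$, at a cost of at most $c^pg_h$ per unit. This leaves mass $F-u|M|\ge0$ on each side. Pair it up greedily within $C_h$, using at most $|C_h|$ pairs, at a cost of at most $\Lambda g_h$ per unit. Since $x$ is a flow, the shipments of all hubs together form a plan $\pi$.

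Let $S'$ be the set of points of $C_h$ all of whose copies lie in $S$, including the points with no copies. Set $\theta(h,v)=-1$ for $v\in S'$, and $\theta(h,v)=1$ otherwise. If a source and a sink both lie outside $S'$, then both have copies outside $S$, so they are not $r_h$-near. Hence $\theta$ is a toll. Moreover,
$$\sum_{v\in S'}x(h,v)\le u\,(|S|+|C_h|)\le u|M|+3F/k,$$
and therefore
$$\frac12\sum_{v\in C_h}\theta(h,v)x(h,v)=F-\sum_{v\in S'}x(h,v)\ge(F-u|M|)-3F/k .$$
Multiply by $g_h$ and sum over the hubs. This shows that $\eta$ is at least the sum of the leftover masses weighted by $g_h$. Both claims follow. □

**The penalty.** Let
$$\beta=\frac{\xi}{\Lambda+1},\qquad K=(\Lambda+1)\sum_eg_e .$$
Define breakpoints $z_0=0$ and $z_{j+1}=z_j+(\lfloor\beta Kz_j\rfloor+1)/K$. They are multiples of $1/K$, and
$$\beta z_j\le z_{j+1}-z_j\le\beta z_j+1/K .$$
Let $\psi$ be the continuous convex function that vanishes for $z\le0$ and has slope $j$ on $[z_j,z_{j+1}]$. It is a piecewise linear substitute for a multiple of $z\log z$. If $J$ is the least index with $z_J\ge U$, then $J=O(\log(KU)/\beta)$ and
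$$0\le\psi(z)\le Jz\qquad\text{for }0\le z\le U. \tag{2.2}$$

**Claim 2.7.** *If $z,z'\ge0$ and $\sigma$ is a subgradient of $\psi$ at $z$, then*
$$\psi(z')-\psi(z)-\sigma(z'-z)\ge|z'-z|-(\beta z+1/K).$$

*Proof.* Let $\omega=\beta z+1/K$ and $z\in[z_j,z_{j+1})$. As a function of $z'$, the left side is convex and nonnegative. It therefore suffices to show that $\psi$ has slope at least $\sigma+1$ to the right of $z+\omega$, and slope at most $\sigma-1$ on $(0,z-\omega)$.

The first statement holds because $\sigma\le j$ and $z+\omega\ge z_{j+1}$. For the second, we may assume $z>0$. If $z>z_j$, then $\sigma=j$ and $z-\omega\le z_j$. If $z=z_j$, then $\sigma\ge j-1$ and $z-\omega\le z_{j-1}$. The statement follows in both cases. □

**The algorithm.** Let $T=\lceil(\Lambda+1)J/\xi\rceil$.

> **procedure** TRANSPORT
>
> 1. Let $f_0(x)=\frac{\Lambda+1}{2}\sum_eg_e\,\psi(x(e))$.
> 2. **for** $t=1,\dots,T$ **do**
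>    - Compute a flow $x_t$ that minimizes $f_{t-1}$.
>    - Apply Lemma 2.6 to $x_t$, obtaining $\pi_t$, $\theta_t$ and $\eta_t$.
>    - Let $\lambda_t(x)=\frac12\sum_eg_e\,(1+\Lambda\theta_t(e))\,x(e)$, and let $f_t=f_{t-1}+\lambda_t$.
> 3. **return** the cheapest of $\pi_1,\dots,\pi_T$.

**Algorithm 1:** Computing a transport plan.

**Lemma 2.8.** *Algorithm 1 returns a plan of cost at most $(1+8\xi)c^p\,\mathrm{OPT}$.*

*Proof.* Let $y_t=\|x_t\|+\Lambda\eta_t$. Lemma 2.6 gives $\|x_t\|\le y_t$ and $\operatorname{cost}(\pi_t)\le c^py_t$. For every flow $x$ we have $\lambda_t(x)=\|x\|+\Lambda\langle\theta_t,x\rangle$. Hence, by the choice of $k$,
$$\lambda_t(x_t)=y_t-\frac{3\Lambda}{k}\|x_t\|\ge(1-\xi)y_t. \tag{2.3}$$

Let $\mu_t$ be the minimum of $f_t$ over all flows. We first show that round $t$ increases this minimum by almost $y_t$. The function $f_{t-1}$ is the sum of $f_0$ and a linear function, and $x_t$ minimizes it over a polytope. So some subgradient of $f_{t-1}$ at $x_t$ has a nonnegative standard inner product with $x-x_t$ for every flow $x$. Applying Claim 2.7 to each coordinate, we obtain
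$$f_{t-1}(x)-f_{t-1}(x_t)\ge\frac{\Lambda+1}{2}\sum_eg_e\Big(|x(e)-x_t(e)|-\beta x_t(e)-\frac1K\Big).$$
On the other hand,
$$\lambda_t(x)-\lambda_t(x_t)\ge-\frac{\Lambda+1}{2}\sum_eg_e\,|x(e)-x_t(e)| .$$
When we add these inequalities, the absolute values cancel. By the choice of $\beta$ and $K$, every flow $x$ satisfies
$$f_t(x)\ge\mu_{t-1}+\lambda_t(x_t)-\xi\|x_t\|-1 .$$
By (2.1) we have $1\le\xi\,\mathrm{OPT}$. Together with (2.3), this gives
$$\mu_t-\mu_{t-1}\ge(1-2\xi)y_t-\xi\,\mathrm{OPT}. \tag{2.4}$$

Next we bound the total increase. Clearly $\mu_0\ge0$. The flow $x^*$ of Lemma 2.5 satisfies $\lambda_t(x^*)\le\|x^*\|$ for all $t$. By (2.2), it also satisfies $f_0(x^*)\le(\Lambda+1)J\|x^*\|\le\xi T\|x^*\|$. Hence
$$\mu_T\le f_T(x^*)\le T(1+\xi)(1+2\xi)\,\mathrm{OPT}.$$
Summing (2.4) over $t$ and using $\xi\le1/10$, we conclude that
$$\min_ty_t\le\frac{(1+\xi)(1+2\xi)+\xi}{1-2\xi}\,\mathrm{OPT}\le(1+8\xi)\,\mathrm{OPT}. \qquad\square$$

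### 2.4 The result

**Theorem 2.9.** *Let $p,c\ge1$ and $\gamma\in(0,1]$. Consider a transport instance with $n$ points in an arbitrary metric space, with integer masses that total $U$ on each side. Given a procedure for $(c,r)$-near matchings for all $r\geq0$, one can compute an integral plan of cost at most $(1+\gamma)c^p\,\mathrm{OPT}$. The calls have expected total size at most $n\Gamma$, and the expected additional time is $n^{1+o(1)}\Gamma$, where*
$$\Gamma=\big(2c\log_2(nU)/\gamma\big)^{O(p)} .$$
*The bound on the cost holds for every outcome of the random choices.*

*Proof.* Run Algorithm 1, and let $\pi$ be its output. To make it integral, apply Fact 1.2 to the bipartite graph formed by the support of $\pi$, with costs $\lceil D(a,b)^p\rceil$. The resulting plan costs at most $\operatorname{cost}(\pi)+U$. By Lemma 2.8 and (2.1), this is at most $(1+9\xi)c^p\,\mathrm{OPT}$.

Each minimization of $f_{t-1}$ is also an instance of Fact 1.2. Multiply the masses by $K$, and direct the arcs from sources to hubs and from hubs to sinks. Replace each arc $e$ by $J$ parallel arcs. For $0\le j<J$, the $j$th of them has capacity $K(z_{j+1}-z_j)$ and cost
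$$g_e\Big((\Lambda+1)j+\sum_{\tau<t}\big(1+\Lambda\theta_\tau(e)\big)\Big).$$
These are integers. The costs increase with $j$, so an optimal flow fills the parallel arcs in order. Its cost is $2Kf_{t-1}(x)$, where $x$ is the corresponding unscaled flow. No flow is excluded, because $x(e)\le U\le z_J$.

Each of $\Lambda$, $k$, $J$, $T$ and $|E|/n$ is at most $(2c\log_2(nU)/\gamma)^{O(p)}$. So are the logarithms of all capacities and costs. The $T$ rounds make calls of total size at most $4k^4|E|T$, and they solve $T$ flow problems with $J|E|$ arcs each. The support of $\pi$ has $O(k|E|)$ pairs. Lemmas 2.2 and 2.3, and all bookkeeping, fit within the stated bounds. Randomness is used only in Lemma 2.3, whose output is always correct. □

## 3 Computing near matchings

A randomized procedure for near matchings that succeeds with constant probability is easy to amplify. Discard any returned pair that violates (i), and run the procedure again on the unmatched points. The union of the answers satisfies (ii) as soon as one run succeeds. Thus $O(\log n)$ runs per call make polynomially many calls correct with high probability. In $\mathbb R^d$, calls with $r=0$ are answered by sorting.

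### 3.1 Near neighbor search with deletions

A $(c,r)$-near neighbor structure answers a query $q$ with a stored point within distance $cr$ of $q$, or with null. It may answer null only if no stored point is within distance $r$. It is *adaptive* [13, Definition 1.4] if, with a stated probability, it is correct simultaneously for all sequences of operations on given sets of data and query points.

**Lemma 3.1.** *A $(c,r)$-near matching of $Q$ and $P$ can be computed by building an adaptive $(c,r)$-near neighbor structure on $P$ and performing $|Q|$ queries and at most $|Q|$ deletions.*

*Proof.* Query the elements of $Q$ in turn. Whenever a point is returned, match it to the query and delete it. If a query stays unmatched, then all of its $r$-near partners had already been deleted, so they are matched. □

**Corollary 3.2.** *Fix $p\ge1$, $c>1$ and $\gamma\in(0,1]$. Suppose that $U\le n^{O(1)}$ and $d\le n$. With probability at least $2/3$, a $c(1+\gamma)$-approximate integral plan can be computed in time $dn^{1+1/c+o(1)}$ in $\ell_1^d$, and in time $dn^{1+1/c^2+o(1)}$ in $\ell_2^d$.*

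*Proof.* For $N$ points in $\ell_1^d$, Corollary 3.14 of [13] gives an adaptive structure with approximation factor $c(1+\delta)$ and time $O(d\delta^{-1}N^{1/c}\log^2N)$ per query or update. For $\ell_2^d$, Andoni and Indyk [3] give a locality-sensitive family with exponent $1/c^2+o(1)$, evaluation time $dn^{o(1)}$, and collision probability $n^{-o(1)}$ for near points. Theorem 3.4 and Corollary 3.7 of [13] turn it into an adaptive structure.

Apply Lemma 3.1 and Theorem 2.9, taking both $\delta$ and the accuracy of the theorem to be $\gamma/3$. Here $\Gamma=\log^{O(1)}n$. By Markov's inequality, we may abort the algorithm when it exceeds a large constant multiple of its expected time. □

### 3.2 Closest pair

The *$(c,r)$-close pair* problem is the decision version of bichromatic closest pair. Given $Q$ and $P$, the task is to return either a $cr$-near pair in $Q\times P$ or null. Null is allowed only if there is no $r$-near pair. An algorithm for this problem can be used without any support for deletions.

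**Lemma 3.3.** *Suppose that the $(c,r)$-close pair problem on $N$ points can be solved in time $\tau N^{2-\phi}$, where $\tau\ge1$ and $0<\phi\le1$. Then a near matching call of size $N$ can be answered in time $O(\tau N^{2-\phi/2})$.*

*Proof.* Split each side into $O(\sqrt N)$ blocks of $O(\sqrt N)$ elements. For each pair of blocks, repeatedly find a close pair among their unmatched elements and match it, until the answer is null. The result satisfies (i) and (ii). There are $O(N)$ null answers and at most $N$ others, and each takes time $O(\tau N^{1-\phi/2})$. □

Alman, Chan and Williams [2] find $(1+\varepsilon)$-approximate nearest neighbors between two sets of $N$ points in $\ell_1^d$ or $\ell_2^d$ in randomized time $dN+N^{2-\Omega(\varepsilon^{1/3}/\log(1/\varepsilon))}$, up to logarithmic factors. This solves the close pair problem. Combining it with Lemma 3.3 and Theorem 2.9, with accuracy $\varepsilon/3$ in both the algorithm and the theorem, gives the following.

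**Corollary 3.4.** *Fix $p\ge1$ and a sufficiently small $\varepsilon>0$. Suppose that $U\le n^{O(1)}$ and $d\le n$. With probability at least $2/3$, a $(1+\varepsilon)$-approximate integral plan in $\ell_1^d$ or $\ell_2^d$ can be computed in time $dn^{2-\Omega(\varepsilon^{1/3}/\log(1/\varepsilon))}$.*

## 4 A converse for $p>1$

When $p>1$, mass can be passed along a finely subdivided chain at almost no cost. This lets a transport instance search for a close pair.

**Theorem 4.1.** *Let $p>1$, $s\in[1,\infty]$, $c\geq1$, $r>0$ and $\gamma\in(0,1]$. The $(c(1+\gamma),r)$-close pair problem on $n$ points in $\ell_s^d$ reduces deterministically to computing $c$-approximate plans for unit-mass instances in $\ell_s^{d+1}$. The total size of the instances and the time to construct them are at most $n(2cd/\gamma)^{O(p/(p-1))}$.*

*Proof.* Scale so that $r=1$, and let $\xi=\gamma/3$.

We first bound the diameter using shifted grids, as in [10]. Consider the $d+1$ grids of side $2(d+1)$ that are shifted by $(2j,\dots,2j)$, for $0\le j\le d$. In each coordinate, the cell boundaries of different grids lie at distinct even integers. A $1$-near pair is therefore separated in that coordinate by at most one grid. Hence some grid keeps the pair in one cell. We treat separately each cell that contains points of both $Q$ and $P$. After a translation, its points have norm at most $\Delta=2d(d+1)$.

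Set
$$H=\Delta/\xi+3c,\qquad m=\Big\lceil\big(2(2H)^p/\xi\big)^{1/(p-1)}\Big\rceil .$$
For the points $a\in Q$ and $b\in P$ of the cell, and for $0\le j<m$, define the *upper* and *lower* sites
$$a_j=\big((1-j/m)\,a,\ jH/m\big),\qquad b_j=\big((1-j/m)\,b,\ -jH/m\big).$$
Place one source and one sink at each site. Add one upper source at $(0,H)$ and one lower sink at $(0,-H)$. Over all cells and grids, this creates $O(dmn)$ points.

Suppose that the cell contains a $1$-near pair $(a,b)$. Consider the sequence
$$(0,H),\ a_{m-1},\dots,a_0,\ b_0,\dots,b_{m-1},\ (0,-H).$$
Match the source at each term to the sink at the next term, and match all other points in place. Every step other than $(a_0,b_0)$ has length at most $2H/m$. Therefore
$$\mathrm{OPT}\le1+2m(2H/m)^p\le1+\xi .$$

Every plan moves at least one unit of mass from upper sources to lower sinks. A $c$-approximate plan thus uses such a pair at some distance $\ell\le c(1+\xi)<H$. Neither of the two added points can belong to this pair, so it has the form $(a'_i,b'_j)$. Its last coordinate gives $(i+j)H/m\le\ell$. Its first $d$ coordinates then give
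$$\|a'-b'\|_s\le\ell+(i+j)\Delta/m\le(1+\xi)\ell\le c(1+\gamma).$$
We scan the supports of the returned plans for a pair $(a',b')$ that satisfies this bound, and we return null if there is none. □

Fix $p>1$ and $c$, and consider $\ell_s$ spaces of dimension $n^{o(1)}$, with $U\le n^{O(1)}$. Up to a factor $1+\gamma$ in the approximation and $n^{o(1)}$ in the time, an $n^{2-\phi}$-time algorithm for transport gives an $n^{2-\phi}$-time algorithm for close pair. In the other direction, by Lemma 3.3 and Theorem 2.9, an $n^{2-\phi}$-time algorithm for close pair gives an $n^{2-\phi/2}$-time algorithm for transport. We do not know whether the two exponents are always equal.
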